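\documentclass{article}

\usepackage{amsfonts, amsmath, amsthm}
\numberwithin{equation}{section}
\usepackage{algorithm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\avg}{\frac{1}{n}\sum_{i=1}^n}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Linear Convergence of the Proximal Stochastic
Newton-type Method for Regularized Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Shi's convergence theorem for the proximal stochastic
Newton-type method PROXTONE. The known argument compares the objective with a
surrogate function and estimates their difference. We replace this comparison by
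completing one square in the optimality condition of the subproblem. Under the
same assumptions, this improves the rate and halves the leading constant. The
halving also closes a gap of one iteration between the bound that Shi states and
the bound that he proves. The stated bound holds for every sum of at least two
functions, while for a single function it can fail and we give a corrected form.
The companion theorem on convergence in the solution follows from the same
optimality condition.
\end{abstract}

\section{Introduction and problem statement}
\label{sec:introduction}

The subject of this note is the regularized finite-sum problem
\begin{equation}\label{eq:problem}
  \min_{x\in\reals^p}\ f(x):=g(x)+h(x),\qquad g(x):=\avg g_i(x),
\end{equation}
with smooth convex losses $g_i$ and a convex, possibly non-smooth, regularizer
$h$. We fix a minimizer $x^\star$, assumed to exist, and write
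$f^\star=f(x^\star)$.

The PROXTONE method of Shi~\cite{shi2014} (see also~\cite{shi2015}) stores a
quadratic model of each $g_i$. It minimizes the average of the models plus $h$,
and then rebuilds one model chosen at random. It contains the proximal
Newton-type step of Lee, Sun and Saunders~\cite{lee2012} as the case $n=1$, and
the basic SFO iteration~\cite{sohl2014} as the case $h=0$. Shi's main result is
a linear rate in \emph{function value}~\cite[Theorem~3.1]{shi2014}. A second
result gives a linear rate in the \emph{solution} when exact Hessians are
used~\cite[Theorem~3.3]{shi2014}.

The simplest earlier proof of a rate in function value that we know in this
setting is Mairal's analysis of MISO~\cite[Lemma~2.1 and
Proposition~6.2]{mairal2013}, \cite{mairal2015}, which Shi follows. It shows that
the surrogate majorizes $f$, shows that each approximation error has a Lipschitz
gradient, deduces a quadratic bound on that error, and applies second-order
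growth to the surrogate. The resulting one-step estimate is inserted in a
recursion for the stored points. Later analyses of MISO, such
as~\cite{latafat2019,qian2019}, work with scalar step sizes, whereas the matrices
in PROXTONE may change arbitrarily within their spectral bounds.

Our proof dispenses with these four steps on surrogates and never evaluates a
model. We add the usual three-point inequality for $g_i$ to the optimality
condition of the subproblem. The gradients cancel, and what remains is a
difference of two squares, one of which is discarded. This computation
is~\eqref{eq:key}. It is also sharper than the surrogate estimate. The latter
gives the exponent $k-1$ at the iterate $x^k$, although the theorem
in~\cite{shi2014} is stated with the exponent $k$. We obtain the stated exponent
for all $n\ge2$, and show that it is false in general for $n=1$.

Several ingredients are borrowed. The recursion for the stored points is that
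of~\cite{mairal2013,shi2014}. Adding the three-point inequality to an optimality
condition is standard for proximal gradient methods~\cite{beck2009}. The factor
$1/4$ that comes from completing a square appears in the tight bound of Taylor,
Hendrickx and Glineur~\cite{taylor2017} for the proximal point method. Our
contribution is to observe that one such square handles all the stored points and
matrices of PROXTONE. For convergence in the solution we use the direct Newton
estimate, known for incremental methods from Rodomanov and
Kropotov~\cite{rodomanov2016} and from Kovalev, Mishchenko and
Richt\'arik~\cite[Lemma~1]{kovalev2019}. It replaces Shi's comparison with a batch
proximal Newton step and his appeal to the quadratic convergence of that method.

Section~\ref{sec:method} recalls the algorithm. Section~\ref{sec:analysis} states
the rates, first in function value and then in the solution, and
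Section~\ref{sec:conclusions} concludes. The complete proofs are in the Appendix.

\subsection{Notations and Assumptions}
\label{sec:notations}

We keep the setting of~\cite{shi2014}. The function $h$ is proper, lower
semi-continuous and convex, with convexity parameter $\mu_h\ge0$:
\[
  h(y)\ge h(x)+\xi^T(y-x)+\frac{\mu_h}{2}\|y-x\|^2
  \qquad\text{for all }\xi\in\partial h(x).
\]
Every $g_i$ is convex and differentiable on a neighborhood of $\dom h$, and
$\nabla g_i$ is $L_i$-Lipschitz on $\dom h$, with $L_i>0$. Put
$L_{\max}=\max_iL_i$.

We need two textbook inequalities, in which $x,y,z\in\dom h$. First, for any
$\ell\ge L_i$,
\begin{equation}\label{eq:three-point}
  g_i(x)-g_i(y)\le\nabla g_i(z)^T(x-y)+\frac{\ell}{2}\|z-x\|^2 .
\end{equation}
This is the descent lemma
$g_i(x)\le g_i(z)+\nabla g_i(z)^T(x-z)+\frac{\ell}{2}\|z-x\|^2$
\cite[Lemma~1.2.3]{nesterov2004} minus the convexity inequality
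$g_i(y)\ge g_i(z)+\nabla g_i(z)^T(y-z)$. Second, if $x$ minimizes $\varphi+h$ and
$\varphi$ is differentiable at $x$, then $-\nabla\varphi(x)\in\partial h(x)$ by
Fermat's rule, so
\begin{equation}\label{eq:fermat}
  h(x)-h(y)+\frac{\mu_h}{2}\|y-x\|^2\le\nabla\varphi(x)^T(y-x).
\end{equation}
For $\varphi=g$ and $x=x^\star$ the right side is at most $g(y)-g(x^\star)$,
which gives
\begin{equation}\label{eq:growth}
  f(y)-f^\star\ge\frac{\mu_h}{2}\|y-x^\star\|^2 .
\end{equation}

\section{The PROXTONE method}
\label{sec:method}

Algorithm~\ref{alg:proxtone} is Algorithm~2 of~\cite{shi2014}. We write $z_k^i$
for the point at which the $i$-th model was last built, and we omit the constant
terms of the models, since they do not affect the iterates.

\begin{algorithm}[H]
\caption{PROXTONE~\cite{shi2014}}
\label{alg:proxtone}

\textbf{Input}: $x^0\in\dom h$ and symmetric positive definite matrices
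$H_0^1,\dots,H_0^n$. Set $z_0^i=x^0$ for all $i$.

1: \textbf{for} $k=0,1,2,\dots$

2: Compute $x^{k+1}=\argmin_x\,[G^k(x)+h(x)]$, where
\[
  G^k(x)=\avg\Bigl[\nabla g_i(z_k^i)^T(x-z_k^i)
         +\frac12(x-z_k^i)^TH_k^i(x-z_k^i)\Bigr].
\]

3: Draw $j$ uniformly from $\{1,\dots,n\}$, independently of the past. Set
$z_{k+1}^j=x^{k+1}$ and choose a symmetric positive definite $H_{k+1}^j$. For
$i\ne j$, keep $z_{k+1}^i=z_k^i$ and $H_{k+1}^i=H_k^i$.

4: \textbf{end for}
\end{algorithm}

The subproblem is strongly convex, so $x^{k+1}$ is well defined and lies in
$\dom h$. The choice of $H_{k+1}^j$ may depend on $j$ and on the whole history.

\section{Convergence Analysis}
\label{sec:analysis}

Let $\rho$ be the rate of~\cite{shi2014}, and let $\sigma$ be the rate that our
proof produces:
\begin{equation}\label{eq:rates}
  \rho=1-\frac1n+\frac1n\,\frac{M+L_{\max}}{2\mu_h+m},
  \qquad
  \sigma=1-\frac1n+\frac1n\,\frac{(M+m)/2}{2\mu_h+m}.
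\end{equation}
Here $0<m\le M$ are the spectral bounds below, so $0<\sigma<\rho$.

\begin{theorem}\label{thm:value}
In the setting of Section~\ref{sec:notations}, assume that
$L_{\max}I\preceq mI\preceq H_k^i\preceq MI$ for all $i$ and all $k\ge0$. Then,
for every $n\ge1$ and $k\ge1$,
\begin{equation}\label{eq:value}
  \E[f(x^k)]-f^\star\le\frac{M+L_{\max}}{4}\,\sigma^{k-1}\|x^0-x^\star\|^2 .
\end{equation}
In particular, if $\rho\ge1/2$, as is always the case for $n\ge2$, then
\begin{equation}\label{eq:value-shi}
  \E[f(x^k)]-f^\star\le\frac{M+L_{\max}}{2}\,\rho^{k}\|x^0-x^\star\|^2 .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:value}. Some remarks relate this statement to
the original one.
\begin{itemize}
\item
Inequality~\eqref{eq:value-shi} is Theorem~3.1 of~\cite{shi2014} as stated there.
The proof given there reaches the same right side for $x^{k+1}$ in place of
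$x^k$. That shifted bound follows from~\eqref{eq:value} for every $n\ge1$.

\item
For $n=1$, inequality~\eqref{eq:value-shi} can fail. On $\reals$, take
$g_1(x)=x^2/2$, $h(x)=45x^2$, $H_k^1=m=M=10$ and $x^0=1$. Then $L_{\max}=1$,
$\mu_h=90$ and $x^1=0.09$. Thus $f(x^1)-f^\star=0.36855$, while the right side
of~\eqref{eq:value-shi} is $121/380<0.32$.

\item
In~\cite{shi2014} the spectral bounds are written for $k\ge1$, but are used for
$k=0$ as well. For $n\ge2$ the two readings agree, because each $H_0^i$ survives
as $H_1^i$ with positive probability.

\item
The factor $1/4$ in~\eqref{eq:value} cannot be lowered. For $g_i=0$,
$h(x)=M|x|/2$, $H_k^i=M$ and $x^0=1$, we have $x^1=1/2$ and
$f(x^1)-f^\star=M/4$, and $L_{\max}$ may be taken arbitrarily small.

\item
The bounds hold for any value of the rates, but they express linear convergence
only when the rate is below one. We have $\sigma<1$ exactly when $M-m<4\mu_h$,
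whereas $\rho<1$ requires $M-m+L_{\max}<2\mu_h$.
\end{itemize}

Markov's inequality, applied to $f(x^k)-f^\star\ge0$, turns~\eqref{eq:value} into
a guarantee for a single run.

\begin{corollary}\label{cor:value}
Under the hypotheses of Theorem~\ref{thm:value}, let $\sigma<1$, $\epsilon>0$ and
$\delta\in(0,1)$. Then $f(x^k)-f^\star\le\epsilon$ with probability at least
$1-\delta$ for each $k\ge1$ such that
\[
  k\ge1+\log\Bigl(\frac{(M+L_{\max})\|x^0-x^\star\|^2}{4\delta\epsilon}\Bigr)
  \Big/\log\frac1\sigma .
\]
\end{corollary}

We turn to convergence in the solution.

\begin{theorem}\label{thm:solution}
In addition to the hypotheses of Theorem~\ref{thm:value}, assume that
$\nabla^2g_i$ is $K_i$-Lipschitz on $\dom h$ and that $H_k^i=\nabla^2g_i(z_k^i)$
for all $i$ and $k$. Put $K_{\mathrm{avg}}=\avg K_i$. Then, for every $n\ge1$ and
$k\ge0$,
\begin{equation}\label{eq:solution}
  \E\|x^{k+1}-x^\star\|
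  \le\frac{K_{\mathrm{avg}}}{2(m+\mu_h)}\,\sigma^k\|x^0-x^\star\|^2
  \le C\rho^{k-1}\|x^0-x^\star\|^2,
\end{equation}
where
$C=\frac{K_{\mathrm{avg}}+2L_{\max}}{m}\,\frac{M+L_{\max}}{2\mu_h+m}
+\frac{2L_{\max}}{m}$.
\end{theorem}

The outer bound in~\eqref{eq:solution} is Theorem~3.3 of~\cite{shi2014}. Its
hypotheses, which we have kept, are restrictive: if $\dom h$ has interior points,
then $\nabla^2g_i\preceq L_iI$ on $\dom h$, which forces $H_k^i=mI$. The one-step
estimate~\eqref{eq:newton} in the proof does not use $L_{\max}\le m$. Another
application of Markov's inequality gives the following.

\begin{corollary}\label{cor:solution}
Under the hypotheses of Theorem~\ref{thm:solution}, let $\sigma<1$, $\epsilon>0$
and $\delta\in(0,1)$. Then $\|x^{k+1}-x^\star\|\le\epsilon$ with probability at
least $1-\delta$ for each $k\ge0$ such that
\[
  k\ge\log\Bigl(\frac{K_{\mathrm{avg}}\|x^0-x^\star\|^2}
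  {2(m+\mu_h)\delta\epsilon}\Bigr)\Big/\log\frac1\sigma .
\]
\end{corollary}

\section{Conclusions}
\label{sec:conclusions}

The convergence theorem for PROXTONE can be proved without an analysis of
surrogate functions. One completed square controls both the contraction of the
stored points and the error in function value, with enough room to recover the
exponent stated in~\cite{shi2014} for all $n\ge2$. Like the original theorem, our
bound gives convergence only when $h$ is sufficiently strongly convex. It gives
no decay when $M-m\ge4\mu_h$.

\appendix
\section*{Appendix}

In both proofs we translate the coordinates so that $x^\star=0$. When $k\ge0$ is
fixed, we abbreviate $x=x^{k+1}$, $z_i=z_k^i$ and $H_i=H_k^i$.

\section{Proof of Theorem~\ref{thm:value}}
\label{app:value}

Since $x$ minimizes $G^k+h$, inequality~\eqref{eq:fermat} with $y=0$ reads
\begin{equation}\label{eq:opt}
  h(x)-h(0)+\frac{\mu_h}{2}\|x\|^2
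  \le\avg\bigl[x^TH_i(z_i-x)-\nabla g_i(z_i)^Tx\bigr].
\end{equation}
Let $L_{\max}\le\ell\le m$. Add the average over $i$ of~\eqref{eq:three-point},
taken with $y=0$ and $z=z_i$, and add $\frac\ell2\|x\|^2$ to both sides. The
gradients cancel, and we get
\begin{align}
  f(x)-f^\star+\frac{\mu_h+\ell}{2}\|x\|^2
  &\le\avg\Bigl[x^TH_i(z_i-x)+\frac\ell2\|z_i-x\|^2+\frac\ell2\|x\|^2\Bigr]
    \notag\\
  &=\frac1{4n}\sum_{i=1}^n\Bigl[z_i^T(H_i+\ell I)z_i
      -(z_i-2x)^T(H_i-\ell I)(z_i-2x)\Bigr]\notag\\
  &\le\frac{M+\ell}{4}\cdot\avg\|z_i\|^2,\label{eq:key}
\end{align}
where the last step uses $\ell I\preceq H_i\preceq MI$.

Put $d_k=\avg\E\|z_k^i\|^2$. Taking $\ell=m$ in~\eqref{eq:key} and
using~\eqref{eq:growth} gives
$\E\|x^{k+1}\|^2\le\frac{(M+m)/2}{2\mu_h+m}\,d_k$. Each stored point is replaced
by $x^{k+1}$ with probability $1/n$, independently of the past, so
\begin{equation}\label{eq:refresh}
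  \E\|z_{k+1}^i\|^2=\Bigl(1-\frac1n\Bigr)\E\|z_k^i\|^2+\frac1n\,\E\|x^{k+1}\|^2 .
\end{equation}
Averaging over $i$ gives $d_{k+1}\le\sigma d_k$, hence
$d_k\le\sigma^k\|x^0\|^2$. Now take $\ell=L_{\max}$ in~\eqref{eq:key}:
\[
  \E[f(x^{k+1})]-f^\star\le\frac{M+L_{\max}}{4}\,d_k
  \le\frac{M+L_{\max}}{4}\,\sigma^k\|x^0\|^2 .
\]
This is~\eqref{eq:value}. If $\rho\ge1/2$, then
$\sigma^{k-1}\le\rho^{k-1}\le2\rho^k$ for $k\ge1$, and~\eqref{eq:value-shi}
follows. \qed

\section{Proof of Theorem~\ref{thm:solution}}
\label{app:solution}

Since $0$ minimizes $g+h$, inequality~\eqref{eq:fermat} gives
$h(0)-h(x)+\frac{\mu_h}{2}\|x\|^2\le\nabla g(0)^Tx$. Add this to~\eqref{eq:opt}
and use $H_i\succeq mI$:
\[
  (m+\mu_h)\|x\|^2\le\avg x^T\bigl[H_iz_i-\nabla g_i(z_i)+\nabla g_i(0)\bigr].
\]
The bracket equals $\int_0^1[\nabla^2g_i(z_i)-\nabla^2g_i(tz_i)]z_i\,dt$, whose
norm is at most $\frac{K_i}{2}\|z_i\|^2$. By the Cauchy--Schwarz inequality,
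\begin{equation}\label{eq:newton}
  \|x^{k+1}\|\le\frac{1}{2(m+\mu_h)}\cdot\avg K_i\|z_k^i\|^2 .
\end{equation}
The numbers $\E\|z_k^i\|^2$ have the same initial value and obey the same
recursion~\eqref{eq:refresh} for every $i$. They therefore all equal
$d_k\le\sigma^k\|x^0\|^2$. Taking expectations in~\eqref{eq:newton} proves the
first inequality of~\eqref{eq:solution}.

For the second, let $r=\frac{M+L_{\max}}{2\mu_h+m}$. Both $\frac1{2(m+\mu_h)}$
and $\frac r{2(m+\mu_h)}$ are at most $r/m$, the former because $M\ge m$. Since
$\rho$ is a convex combination of $1$ and $r$, also
$\frac{\rho}{2(m+\mu_h)}\le r/m$. Together with $\sigma\le\rho$, this gives
\[
  \frac{K_{\mathrm{avg}}}{2(m+\mu_h)}\,\sigma^k
  \le\frac{K_{\mathrm{avg}}\,r}{m}\,\rho^{k-1}\le C\rho^{k-1},
\]
as required. \qed

\end{document}
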